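\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\E}{\mathsf{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\begin{document}
\title{\textbf{A short proof of dynamic programming for discrete-time finite horizon optimal switching under the strict triangle inequality}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
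This paper concerns optimal switching between finitely many modes in discrete time on a finite horizon. The data are adapted and integrable. The switching costs may have either sign, vanish on the diagonal and satisfy the strict triangle inequality. For square-integrable data, Martyr proved that an explicit backward induction solves a coupled system of Snell envelopes, and that any solution of this system yields the value function and an optimal strategy. We give a short, self-contained proof of both statements from one inequality between vectors and one telescoping sum.
\end{abstract}

\noindent\textbf{MSC2010 Classification:} 93E20, 60G40, 90C39.
\vspace{4pt}

\noindent\textbf{Key words:} optimal switching, signed switching costs, backward induction, Snell envelope, verification theorem.

\section{Introduction}

The paper \cite{Martyr} justified dynamic programming for non-Markovian optimal switching in discrete time when the switching costs may be negative. Its main result has two parts. The verification theorem \cite[Theorem~4.1]{Martyr} says that a solution of a system of coupled optimal stopping problems is the value function, and that its successive hitting times form an optimal strategy. The existence theorem \cite[Theorem~5.2]{Martyr} says that an explicit backward induction produces such a solution. The difficulty is that the system is implicit: the gain from stopping in one mode involves the unknown values of the other modes \emph{at the same time}. We resolve this coupling by a deterministic inequality, after which very little probability is needed.

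\subsection{Literature review}

The explicit scheme was used for numerical purposes in \cite{CL,GKP}, and \cite{GKP} derives it from an implicit scheme for non-negative costs. The verification proof in \cite{Martyr} follows the continuous-time argument of \cite{DHP}, substituting one stopping problem into another at each switch. The existence proof compares two families of Snell envelopes by induction, with a division into cases according to an auxiliary stopping time.

Two later papers are closest to the present one. Martyr, Moriarty and Perninge \cite[Theorem~2.3]{MMP} describe strategies by their mode processes and show by a short induction that the explicit scheme computes the value, for bounded costs and general risk mappings. That assertion needs no triangle inequality, and we do not claim to shorten its proof when it is taken alone. However, the obstacles in their reflected equations and stopping problems \cite[Theorem~2.6 and Remark~2.9]{MMP} are built from values at the \emph{next} time, so these results do not treat the implicit system. Ye and Wong \cite[Section~3]{YW} do work with the implicit system, for integrable data under the strict triangle inequality, in order to develop a duality theory. Starting from the iterated stopping formulation, they reach the explicit scheme and an optimal strategy through Doob decompositions, duality for optimal stopping and an analysis of consecutive switches.

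The tools used below also have precedents. The telescoping sum is the classical martingale optimality principle. Following a solution along a strategy and isolating a non-negative remainder is the method of Hu and Tang \cite{HT}. Chassagneux, Elie and Kharroubi \cite[Theorem~2.1]{CEK} applied it to discretely reflected backward equations with positive costs, and their oblique projection is the map $x\mapsto x\vee Mx$ below. Expanding $y=c\vee My$ in powers of $M$ is standard in max-plus algebra \cite{BCOQ}. For a numerical switching scheme, Baschetti, Gnoatto and Picarelli \cite{BGP} observe that the corresponding iteration reaches the explicit formula in one step.

\subsection{Aim and results}

Our aim is a simpler proof of the whole result of \cite{Martyr}. Its two parts are Theorems~\ref{thm:verification} and~\ref{thm:existence} below. Write $(Mx)^i=\max_{j\ne i}\{x^j-\gamma_{i,j}\}$ for the best outcome of exactly one switch from mode $i$. The strict triangle inequality is used only to obtain
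\[
M(Mx)<x\vee Mx .
\]
This gives existence in one line, and in one more line it shows that the candidate strategy never switches twice at once. Optimality follows from a sum over calendar time, which expresses the loss of any strategy through non-negative terms that vanish for the candidate. The same sum proves the one fact about optimal stopping that we need, so only elementary properties of conditional expectations and stopping times are taken for granted.

\section{Discrete-time optimal switching}

\subsection{Definitions}

Fix an integer $T\ge1$, put $\T=\{0,\dots,T\}$, and let $(\Omega,\F,(\F_t)_{t\in\T},\mathsf{P})$ be a filtered probability space. Write $\mathcal{T}_t$ for the set of stopping times with values in $\{t,\dots,T\}$. Relations between random variables are meant almost surely, and empty sums are zero.

The set of modes is $\I=\{1,\dots,m\}$, with $2\le m<\infty$. Mode $i$ has an adapted running reward $\Psi_i$ and an $\F_T$-measurable terminal reward $\Gamma_i$. Moving from $i$ to $j$ at time $t$ costs $\gamma_{i,j}(t)$, where $\gamma_{i,j}$ is adapted. All of these are real-valued.

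\begin{definition}\label{def:control}
For $(t,i)\in\T\times\I$, the class $\mathcal{A}_{t,i}$ of admissible controls consists of the sequences $\alpha=(\tau_n,\iota_n)_{n\ge0}$ such that:
\begin{enumerate}
\item $\tau_n\in\mathcal{T}_t$, $t=\tau_0\le\tau_1\le\cdots$, and $\tau_n<\tau_{n+1}$ on $\{\tau_n<T\}$ for every $n\ge1$;
\item $\iota_n$ is $\I$-valued and $\F_{\tau_n}$-measurable, $\iota_0=i$, and $\iota_{n+1}\ne\iota_n$ for every $n\ge0$.
\end{enumerate}
\end{definition}

The first condition forces $\tau_n=T$ for $n>T-t$. Hence the number of switches $N(\alpha)=\sum_{n\ge1}\one_{\{\tau_n<T\}}$ is finite, and the intervals $[\tau_n,\tau_{n+1})$ partition $\{t,\dots,T-1\}$. The \emph{mode indicator} of $\alpha$ is defined by
\[
\uu_{t-1}=i,\qquad \uu_s=\iota_n\quad\text{on }\{\tau_n\le s<\tau_{n+1}\}.
\]

\subsection{The optimal switching problem}

The performance of $\alpha\in\mathcal{A}_{t,i}$ is
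\begin{equation}\label{eq:J}
J(\alpha;t,i)=\E\biggl[\sum_{s=t}^{T-1}\Psi_{\uu_s}(s)+\Gamma_{\iota_{N(\alpha)}}-\sum_{n\ge1}\gamma_{\iota_{n-1},\iota_n}(\tau_n)\one_{\{\tau_n<T\}}\biggm|\F_t\biggr].
\end{equation}
The value function is $V(t,i)=\esssup_{\alpha\in\mathcal{A}_{t,i}}J(\alpha;t,i)$, and $\alpha$ is optimal when $J(\alpha;t,i)=V(t,i)$.

\subsection{Notation and assumptions}

Fix $p\in[1,\infty)$; the setting of \cite{Martyr} is $p=2$. Let $\mathcal{S}^p$ be the class of adapted processes $X$ with $\max_{t\in\T}|X_t|\in L^p$, or equivalently with $X_t\in L^p$ for each $t$. The following assumption is in force throughout.

\begin{assumption}\label{ass}
For all $i,j,k\in\I$ and $t\in\T$, we have $\Gamma_i\in L^p$, $\Psi_i,\gamma_{i,j}\in\mathcal{S}^p$, $\gamma_{i,i}(t)=0$ and
\begin{equation}\label{eq:triangle}
\gamma_{i,k}(t)<\gamma_{i,j}(t)+\gamma_{j,k}(t)\qquad\text{whenever }i\ne j\text{ and }j\ne k .
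\end{equation}
\end{assumption}

A symbol without its mode index denotes a vector in $\mathbb{R}^m$, as in $\Gamma=(\Gamma_i)_{i\in\I}$. Maxima and inequalities of vectors are componentwise; in particular, $x<y$ means strict inequality in every component. Define the \emph{switching operator} at time $t$ by
\[
(M_tx)^i=\max_{j\ne i}\{x^j-\gamma_{i,j}(t)\},\qquad x\in\mathbb{R}^m,
\]
and write $M_t^2x=M_t(M_tx)$. Interchanging two maxima shows that $M_t(x\vee y)=M_tx\vee M_ty$.

\begin{lemma}[Two switches]\label{lem:two}
Almost surely, for all $t\in\T$ and all $x\in\mathbb{R}^m$,
\begin{equation}\label{eq:two}
M_t^2x<x\vee M_tx .
\end{equation}
\end{lemma}

\begin{proof}
Fix an outcome at which the finitely many cost relations of Assumption~\ref{ass} hold. Given $i$, there are $j\ne i$ and $k\ne j$ with
\[
(M_t^2x)^i=x^k-\gamma_{j,k}(t)-\gamma_{i,j}(t)<x^k-\gamma_{i,k}(t).
\]
The right-hand side equals $x^i$ if $k=i$, and is at most $(M_tx)^i$ otherwise.
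\end{proof}

\section{Optimal stopping and Snell envelopes}

Both statements in this section are classical (see \cite[Chapter~I]{PS} for the second). We include their proofs.

\begin{lemma}[Telescoping]\label{lem:telescope}
Let $(X_s)_{t\le s\le T}$ and $(r_s)_{t\le s<T}$ be adapted and integrable, and put $D_s=X_s-r_s-\E[X_{s+1}\mid\F_s]$. For every $\tau\in\mathcal{T}_t$,
\begin{equation}\label{eq:telescope}
X_t-\E\biggl[\sum_{s=t}^{\tau-1}r_s+X_\tau\biggm|\F_t\biggr]=\E\biggl[\sum_{s=t}^{\tau-1}D_s\biggm|\F_t\biggr].
\end{equation}
\end{lemma}

\begin{proof}
The left-hand side equals $\sum_{s=t}^{T-1}\E[\one_{\{s<\tau\}}(X_s-r_s-X_{s+1})\mid\F_t]$. Condition the term with index $s$ on $\F_s$ first, using $\{s<\tau\}\in\F_s$.
\end{proof}

\begin{proposition}\label{prop:snell}
For $r,U,Z\in\mathcal{S}^1$, the following are equivalent:
\begin{enumerate}
\item[(a)] $Z_t=\esssup_{\tau\in\mathcal{T}_t}\E\bigl[\sum_{s=t}^{\tau-1}r_s+U_\tau\bigm|\F_t\bigr]$ for all $t\in\T$;
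\item[(b)] $Z_T=U_T$, and $Z_t=\bigl(r_t+\E[Z_{t+1}\mid\F_t]\bigr)\vee U_t$ for all $t<T$.
\end{enumerate}
\end{proposition}

\begin{proof}
Given $r$ and $U$, each of (a) and (b) defines exactly one process, and the process in (b) is adapted and integrable. It therefore suffices to show that (b) implies (a). Take $X=Z$ in \eqref{eq:telescope}. Since $D\ge0$ and $Z\ge U$, every conditional expectation in (a) is at most $Z_t$. Equality holds for $\tau=\min\{s\ge t:Z_s=U_s\}$, because then $Z_\tau=U_\tau$ and $D_s=0$ for $t\le s<\tau$.
\end{proof}

\section{The verification theorem}

\subsection{The coupled optimal stopping problems}

To any $Y=(Y^1,\dots,Y^m)$ with components in $\mathcal{S}^p$ we attach gain and continuation vectors
\begin{equation}\label{eq:UC}
U_T=\Gamma,\qquad U_t=M_tY_t,\qquad C_t=\Psi(t)+\E[Y_{t+1}\mid\F_t]\qquad(t<T).
\end{equation}
The system of Snell envelopes studied in \cite{Martyr} is
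\begin{equation}\label{eq:system}
Y^i_t=\esssup_{\tau\in\mathcal{T}_t}\E\biggl[\sum_{s=t}^{\tau-1}\Psi_i(s)+U^i_\tau\biggm|\F_t\biggr],\qquad (t,i)\in\T\times\I .
\end{equation}
Once $Y$ is given, each $U^i$ is a fixed element of $\mathcal{S}^p$. Proposition~\ref{prop:snell}, applied to $(\Psi_i,U^i,Y^i)$ for each $i$, shows that \eqref{eq:system} is equivalent to
\begin{equation}\label{eq:implicit}
Y_T=\Gamma,\qquad Y_t=C_t\vee M_tY_t\quad(t<T).
\end{equation}
We always take the version of a solution for which $Y_T=\Gamma$ everywhere.

\begin{theorem}[Verification]\label{thm:verification}
Under Assumption~\ref{ass}, let $Y^1,\dots,Y^m\in\mathcal{S}^p$ solve \eqref{eq:system}, and fix $(t,i)\in\T\times\I$. Put $(\tau^*_0,\iota^*_0)=(t,i)$ and, for $n\ge1$,
\begin{equation}\label{eq:strategy}
\begin{split}
\tau^*_n&=\min\Bigl\{s\ge\tau^*_{n-1}:Y^{\iota^*_{n-1}}_s=U^{\iota^*_{n-1}}_s\Bigr\},\\
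\iota^*_n&\in\argmax_{k\ne\iota^*_{n-1}}\Bigl\{Y^k_{\tau^*_n}-\gamma_{\iota^*_{n-1},k}(\tau^*_n)\Bigr\},
\end{split}
\end{equation}
where $\iota^*_n$ is any $\F_{\tau^*_n}$-measurable maximiser, for instance the smallest. Then the sequence $\alpha^*=(\tau^*_n,\iota^*_n)_{n\ge0}$ belongs to $\mathcal{A}_{t,i}$, and
\[
Y^i_t=J(\alpha^*;t,i)=V(t,i).
\]
\end{theorem}

\begin{proof}
\emph{Admissibility.} The routine measurability checks are in Lemma~\ref{lem:measurable}, so only simultaneous switches remain to be excluded. Let $n\ge1$. On $\{\tau^*_n<T\}$ write $s=\tau^*_n$, $j=\iota^*_{n-1}$ and $k=\iota^*_n$. By \eqref{eq:strategy},
\begin{equation}\label{eq:switch}
Y^j_s=Y^k_s-\gamma_{j,k}(s).
\end{equation}
Since $Y_s\vee M_sY_s=Y_s$ by \eqref{eq:implicit}, Lemma~\ref{lem:two} gives
\[
U^k_s-\gamma_{j,k}(s)\le(M_s^2Y_s)^j<Y^j_s=Y^k_s-\gamma_{j,k}(s).
\]
Thus $U^k_s<Y^k_s$, which means that $\tau^*_{n+1}>\tau^*_n$.

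\emph{Optimality.} Let $\alpha\in\mathcal{A}_{t,i}$ have mode indicator $\uu$. Apply Lemma~\ref{lem:telescope} with
\[
\tau=T,\qquad X_s=Y^{\uu_{s-1}}_s,\qquad r_s=\Psi_{\uu_s}(s)-\gamma_{\uu_{s-1},\uu_s}(s).
\]
Listing the switching costs by date (Lemma~\ref{lem:calendar}) shows that the left-hand side of \eqref{eq:telescope} is $Y^i_t-J(\alpha;t,i)$. As $\uu_s$ is $\F_s$-measurable and takes finitely many values, $\Psi_{\uu_s}(s)+\E[X_{s+1}\mid\F_s]=C^{\uu_s}_s$. Therefore
\begin{equation}\label{eq:loss}
Y^i_t-J(\alpha;t,i)=\E\biggl[\sum_{s=t}^{T-1}(a_s+b_s)\biggm|\F_t\biggr],
\end{equation}
where
\[
a_s=Y^{\uu_{s-1}}_s-Y^{\uu_s}_s+\gamma_{\uu_{s-1},\uu_s}(s),\qquad b_s=Y^{\uu_s}_s-C^{\uu_s}_s .
\]
If the mode does not change at $s$ then $a_s=0$, and otherwise $a_s\ge0$ because $Y_s\ge M_sY_s$. Also $b_s\ge0$ because $Y_s\ge C_s$. Hence $J(\alpha;t,i)\le Y^i_t$.

Now take $\alpha=\alpha^*$. At each change of mode, $a_s=0$ by \eqref{eq:switch}. For $\tau^*_n\le s<\tau^*_{n+1}$, the definition of $\tau^*_{n+1}$ gives $Y^{\uu_s}_s\ne(M_sY_s)^{\uu_s}$, so $b_s=0$ by \eqref{eq:implicit}. Hence $J(\alpha^*;t,i)=Y^i_t$.
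\end{proof}

\begin{remark}
In \cite[Theorem~4.1]{Martyr} the new mode is written as a sum of indicators, which presupposes that one maximiser different from the current mode has been singled out. Formula \eqref{eq:strategy} allows every measurable way of doing so. Identity \eqref{eq:loss} also shows that an admissible control is optimal if and only if all its $a_s$ and $b_s$ vanish; compare \cite[Corollary~2.7]{MMP}.
\end{remark}

\section{Existence of the optimal processes}

\subsection{The explicit backward induction}

Define $\tilde Y^i_T=\Gamma_i$ and, for $t=T-1,\dots,0$,
\begin{equation}\label{eq:explicit}
\tilde Y^i_t=\max_{j\in\I}\Bigl\{-\gamma_{i,j}(t)+\Psi_j(t)+\E\bigl[\tilde Y^j_{t+1}\bigm|\F_t\bigr]\Bigr\},\qquad i\in\I .
\end{equation}
Since $\gamma_{i,i}=0$, this is the scheme of \cite[Section~5.1]{Martyr}.

\begin{theorem}[Existence]\label{thm:existence}
Under Assumption~\ref{ass}, the processes $\tilde Y^1,\dots,\tilde Y^m$ belong to $\mathcal{S}^p$ and form the unique solution of \eqref{eq:system} in that class. For every $(t,i)\in\T\times\I$ we have $\tilde Y^i_t=V(t,i)$, and \eqref{eq:strategy} with $Y=\tilde Y$ defines an optimal control.
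\end{theorem}

\begin{proof}
Sums, finite maxima and conditional expectations preserve $L^p$, and the right-hand side of \eqref{eq:explicit} is $\F_t$-measurable. Thus $\tilde Y^i\in\mathcal{S}^p$. Let $C$ be attached to $\tilde Y$ by \eqref{eq:UC}, so that \eqref{eq:explicit} reads $\tilde Y_t=C_t\vee M_tC_t$. By Lemma~\ref{lem:two},
\[
C_t\vee M_t\tilde Y_t=C_t\vee M_tC_t\vee M_t^2C_t=C_t\vee M_tC_t=\tilde Y_t\qquad(t<T).
\]
So $\tilde Y$ satisfies \eqref{eq:implicit}, and hence \eqref{eq:system}. The other claims follow from Theorem~\ref{thm:verification}, which identifies every solution with $V$.
\end{proof}

\begin{remark}
The proof that $\tilde Y$ solves \eqref{eq:system} uses only the non-strict form of \eqref{eq:two}, so it remains valid if equality is allowed in \eqref{eq:triangle}. Verification and uniqueness can then fail. For example, let $T=1$ and $m=2$, with all rewards and costs zero. For each $c\ge0$, the process $Y_0=(c,c)$, $Y_1=(0,0)$ solves \eqref{eq:system}, whereas $V=0$.
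\end{remark}

\section{Conclusion}

We have proved the verification and existence theorems of \cite{Martyr} under the same conditions on the switching costs, for data in any $L^p$ with $1\le p<\infty$. Inequality \eqref{eq:two} replaces the comparison of two families of Snell envelopes and also gives admissibility. Identity \eqref{eq:telescope} replaces the repeated substitution of stopping problems and the Snell envelopes with random mode index that it requires. Neither step involves the sign of a switching cost.

\appendix
\section{Supplementary proofs}

\begin{lemma}\label{lem:calendar}
Let $\alpha\in\mathcal{A}_{t,i}$. For $t\le s<T$, the mode $\uu_s$ is $\F_s$-measurable. If $s=\tau_n$ for some $n\ge1$ then $(\uu_{s-1},\uu_s)=(\iota_{n-1},\iota_n)$, and otherwise $\uu_{s-1}=\uu_s$. Moreover,
\[
J(\alpha;t,i)=\E\biggl[\sum_{s=t}^{T-1}\bigl(\Psi_{\uu_s}(s)-\gamma_{\uu_{s-1},\uu_s}(s)\bigr)+\Gamma_{\uu_{T-1}}\biggm|\F_t\biggr].
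\]
\end{lemma}

\begin{proof}
The events $\{\iota_n=j,\ \tau_n\le s\}$ and $\{s<\tau_{n+1}\}$ lie in $\F_s$, which gives measurability. With $N=N(\alpha)$, Definition~\ref{def:control} gives $t-1<\tau_1<\dots<\tau_{N+1}=T$. So $\uu$ takes the values $\iota_0,\dots,\iota_N$ on the consecutive non-empty intervals $[t-1,\tau_1),[\tau_1,\tau_2),\dots$, the last of which ends at $T$. This proves the claim about $(\uu_{s-1},\uu_s)$ and shows that $\uu_{T-1}=\iota_N$. The formula now follows from \eqref{eq:J}, since $\gamma_{j,j}=0$.
\end{proof}

\begin{lemma}\label{lem:measurable}
In \eqref{eq:strategy}, each $\tau^*_n$ belongs to $\mathcal{T}_t$, and the smallest maximiser is $\F_{\tau^*_n}$-measurable.
\end{lemma}

\begin{proof}
Suppose that $\tau^*_{n-1}\in\mathcal{T}_t$ and that $\iota^*_{n-1}$ is $\F_{\tau^*_{n-1}}$-measurable, as is the case for $n=1$. The minimum defining $\tau^*_n$ exists because $Y_T=U_T$, and
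\[
\{\tau^*_n\le s\}=\bigcup_{q=t}^{s}\,\bigcup_{j\in\I}\bigl\{\tau^*_{n-1}\le q,\ \iota^*_{n-1}=j,\ Y^j_q=U^j_q\bigr\}\in\F_s .
\]
The smallest maximiser is a Borel function of $\iota^*_{n-1}$, $Y_{\tau^*_n}$ and $(\gamma_{j,k}(\tau^*_n))_{j,k\in\I}$, all of which are $\F_{\tau^*_n}$-measurable.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BCOQ}
F.~Baccelli, G.~Cohen, G.~J.~Olsder and J.-P.~Quadrat.
\emph{Synchronization and Linearity: An Algebra for Discrete Event Systems}.
Wiley, 1992.

\bibitem{BGP}
F.~Baschetti, A.~Gnoatto and A.~Picarelli.
An optimal energy production problem with energy source switching and load following nuclear power plants.
arXiv:2608.10197, 2026.

\bibitem{CL}
R.~Carmona and M.~Ludkovski.
Pricing asset scheduling flexibility using optimal switching.
\emph{Appl. Math. Finance} 15 (2008), 405--447.

\bibitem{CEK}
J.-F.~Chassagneux, R.~Elie and I.~Kharroubi.
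Discrete-time approximation of multidimensional BSDEs with oblique reflections.
\emph{Ann. Appl. Probab.} 22 (2012), 971--1007.

\bibitem{DHP}
B.~Djehiche, S.~Hamad\`ene and A.~Popier.
A finite horizon optimal multiple switching problem.
\emph{SIAM J. Control Optim.} 48 (2009), 2751--2770.

\bibitem{GKP}
P.~Gassiat, I.~Kharroubi and H.~Pham.
Time discretization and quantization methods for optimal multiple switching problem.
\emph{Stochastic Process. Appl.} 122 (2012), 2019--2052.

\bibitem{HT}
Y.~Hu and S.~Tang.
Multi-dimensional BSDE with oblique reflection and optimal switching.
\emph{Probab. Theory Related Fields} 147 (2010), 89--121.

\bibitem{Martyr}
R.~Martyr.
Dynamic programming for discrete-time finite-horizon optimal switching problems with negative switching costs.
\emph{Adv. in Appl. Probab.} 48 (2016), 832--847.
Numbering and descriptions refer to arXiv:1411.3981.

\bibitem{MMP}
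R.~Martyr, J.~Moriarty and M.~Perninge.
Discrete-time risk-aware optimal switching with non-adapted costs.
arXiv:1910.04047, version of September 2021.

\bibitem{PS}
G.~Peskir and A.~Shiryaev.
\emph{Optimal Stopping and Free-Boundary Problems}.
Birkh\"auser, 2006.

\bibitem{YW}
J.~Ye and H.~Y.~Wong.
Duality and DeepMartingale for high-dimensional optimal switching: computable upper bounds and approximation-expressivity guarantees.
arXiv:2604.08080, 2026.

\end{thebibliography}

\end{document}
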